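\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Paying Only the Losers: Efficiency in Deterministic Multi-Item Auctions\\ via a Social Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic, strategy-proof, and individually rational auctions of $k$ identical items via a social network, where buyers have decreasing marginal utility and budget balance is not required. The VCG mechanism is efficient, but it may hand a buyer both items and money. We ask how much efficiency is possible when only losers may be paid. The best previous guarantee is $\lfloor\sqrt{k}\rfloor/k$, achieved by the generalized Aligned Path Graph (APG) mechanism. We show that this is exactly optimal if the allocation ignores the buyers' positions in the network. We then propose the ladder mechanism, which uses the positions and obtains at least $1/6$ of the optimal surplus for every $k$ and every network. Discarding items is essential: among mechanisms that pay only losers and always allocate all the items, the optimal efficiency is exactly $1/k$. Finally, if each buyer's price list is set by the buyers before her in the APG and at most $w\le k/2$ items may be discarded, the optimal efficiency is $\Theta((w+1)/k)$.
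\end{abstract}

\section{Introduction}

Suppose that a seller with many identical items knows only a few potential buyers and relies on them to tell the others about the sale. A buyer who passes on the news brings in her own competitors, so she must be protected against the result. One familiar form of protection is used for overbooked flights: a customer either receives what she ordered and pays for it, or receives nothing and is compensated. The Vickrey--Clarke--Groves (VCG) mechanism needs more than this. It compensates a buyer for every item that she gives up to the people she invited, so she may leave with some items and with the seller's money as well. We ask what a seller loses by refusing to sell at such negative prices.

Auctions via a social network were introduced by \citet{li2017} for a single item. \citet{takanashi2019} consider $k$ items and buyers with decreasing marginal utility. They line up the buyers by distance from the seller, which gives the Aligned Path Graph (APG), and propose the generalized APG mechanism (GAPG). It sells $n_k=\lfloor\sqrt k\rfloor$ bundles of $n_k$ items, obtains at least $n_k/k$ of the optimal surplus, and never pays a winner. Their Theorem 2 asserts that no strategy-proof mechanism has a better ratio, and they close by asking what efficiency is possible when no item is discarded. Without a restriction on payments, however, the VCG mechanism contradicts the theorem and settles the question. Both become substantial once we require, as GAPG suggests, that only losers be paid.

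We obtain four main results. All of them concern deterministic, strategy-proof, and individually rational mechanisms that pay only losers. Marginal values are decreasing and have no known upper bound, and a deficit is allowed.
\begin{enumerate}
\item If the allocation does not depend on the buyers' positions in the network, the optimal efficiency is exactly $n_k/k$ (Theorem \ref{th:blind}). This is a corrected form of the theorem of Takanashi et al.
\item If positions may be used, the square root disappears. Our ladder mechanism has efficiency at least $1/6$ for every $k$ (Theorem \ref{th:ladder}). A constant loss is unavoidable, since no mechanism exceeds $(\sqrt5-1)/2+O(1/k)$ (Proposition \ref{pr:golden}).
\item If no item may be discarded, the optimal efficiency is exactly $1/k$, so nothing improves on selling all the items as one bundle. Constant efficiency requires discarding $\Omega(k)$ items at some profile (Theorem \ref{th:waste}).
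\item Suppose that each buyer's price list is set by the buyers before her in the APG, as in GAPG and the ladder mechanism. If at most $w$ items may be discarded, where $1\le w\le k/2$, the optimal efficiency lies between $w/(6k)$ and $4w/k$ (Theorem \ref{th:tradeoff}).
\end{enumerate}

The difficulty is that a buyer's invitations must not raise her prices, although they may make the items far more valuable to others. If winners cannot be paid, the seller has little room to persuade her to take fewer items. The seller can only pay her to withdraw altogether, and that payment cannot depend on what she would have ordered. GAPG deals with this by offering a single bundle size. The ladder mechanism lets each buyer choose her quantity, but every item ordered raises all later prices by a fixed factor. The stock can then run out only if later buyers have very high values, and in that case little is lost by paying the earlier buyers to withdraw.

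Several lines of work are related. \citet{li2022} analyze VCG in a multi-item network model with intermediaries. For decreasing marginal utility, \citet{liu2022} and \citet{fang2023} design mechanisms that avoid a deficit. They compare the surplus with what is available among the seller's neighbors and among the buyers whom the mechanism explores, respectively, rather than with the optimum. \citet{zhang2026} study randomized mechanisms without a deficit. We know of no earlier guarantee above $n_k/k$ for deterministic mechanisms that pay only losers in our domain.

Cancellation with compensation is studied in online allocation by \citet{constantin2009} and \citet{babaioff2009}. There the compensation is proportional to the canceled bid, which invites overbidding. Two ingredients of our mechanism are borrowed. Exponentially increasing prices are used in the online auctions of \citet{lavi2000}. The streaming algorithm of \citet{kuhnle2020} sets its threshold in proportion to all the value accepted so far, including value dropped later, and keeps the most recent acceptances. What we add is a withdrawal rule that removes whole orders and is truthful in both valuations and invitations.

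Section 2 sets up the model. Section 3 treats mechanisms that may discard any number of items, and Section 4 limits that number. Section 5 concludes. The proofs are in the Appendix.

\section{Model}

A seller $s$ has $k\ge1$ identical items. There is a finite set $N$ of buyers, who are named by positive integers. The seller's neighbors form a set $R_s\subseteq N$. The type of buyer $i$ is $(v_i,R_i)$, where $R_i\subseteq N\setminus\{i\}$ is her set of neighbors and $v_{i,1}\ge\cdots\ge v_{i,k}\ge0$ are her marginal values. Write $V_i(q)=\sum_{l=1}^q v_{i,l}$. She declares $(v'_i,R'_i)$ with $R'_i\subseteq R_i$, and $V'_i$ is defined from $v'_i$ in the same way. A buyer is \emph{informed} if she can be reached from $s$ along the directed edges given by $R_s$ and the declared sets.

A mechanism gives each informed buyer $f_i$ items, with $\sum_i f_i\le k$, and charges her a total payment $p_i\in\mathbb R$. Her utility is $V_i(f_i)-p_i$. Uninformed buyers get nothing and pay nothing. Throughout, mechanisms are deterministic, are defined for every finite set of buyers and every network, and use only $R_s$ and the declarations of informed buyers. Let $\OPT(S)$ be the sum of the $k$ largest declared marginal values of the buyers in $S$, with $\OPT(\emptyset)=0$. We write $\OPT$ when $S$ is the set of all informed buyers.

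\begin{defi}
A mechanism is \emph{strategy-proof} if declaring her true type maximizes each buyer's utility, whatever the others declare. It is \emph{individually rational} if this declaration always gives her nonnegative utility.
\end{defi}

\begin{defi}
The \emph{efficiency} of a mechanism is the largest $\alpha$ such that $\sum_i V'_i(f_i)\ge\alpha\,\OPT$ at every profile.
\end{defi}

These are the criteria of \citet{takanashi2019}. Our additional requirement is the following.

\begin{defi}
A mechanism \emph{pays only losers} if $f_i\ge1$ implies $p_i\ge0$.
\end{defi}

We will also consider two properties of allocations.

\begin{defi}
A mechanism is \emph{position-blind} if its allocation depends only on the set of informed buyers and their declared valuations. Its payments may still depend on the network. A mechanism \emph{discards at most $w$ items}, for an integer $w\ge0$, if $\sum_i f_i\ge k-w$ whenever some buyer is informed. When $w=0$, it is \emph{non-wasteful}.
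\end{defi}

The APG orders the informed buyers by their distance from $s$, with ties broken by name. Let $P_i^{close}$ and $P_i^{far}$ be the sets of buyers before and after $i$. A shortest path to a buyer who is no farther from $s$ than $i$ uses no edge leaving $i$. Therefore $P_i^{close}$ and its order do not depend on the declaration of $i$. When $R'_i$ shrinks, $P_i^{far}$ can only shrink, although its order may change.

\begin{defi}
A mechanism is \emph{APG-priced} if each informed buyer $i$ has
\begin{itemize}
\item prices $\pi_i(1),\dots,\pi_i(k)\in[0,\infty]$, determined by $R_s$ and the declarations of the buyers in $P_i^{close}$, and
\item a reward $r_i\in[0,\infty)$ that does not depend on $v'_i$,
\end{itemize}
and she is given an option that is best under $v'_i$ among buying $q\ge1$ items for $\pi_i(q)$ and receiving $r_i$ with no item.
\end{defi}

\begin{lemm}\label{le:priced}
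An APG-priced mechanism is individually rational and pays only losers. It is strategy-proof if shrinking $R'_i$ never increases $r_i$.
\end{lemm}
\begin{proof}
See Appendix A.1.
\end{proof}

The basic examples sell $c$ bundles of $b$ items, where $bc\le k$. The $c$ informed buyers with the largest $V'_i(b)$ win, with ties broken by name, and all win if there are fewer than $c$. The price $\pi_i(b)$ is the $c$-th largest $V'_j(b)$ in $P_i^{close}$, and the other prices are infinite. The reward $r_i$ is the $c$-th largest $V'_j(b)$ among all the other informed buyers, minus $\pi_i(b)$. Here and below, an order statistic of too short a list is zero. GAPG is the case $b=c=n_k$. We call the case $b=k$, $c=1$ the \emph{single-bundle mechanism}.

By Lemma \ref{le:priced}, these mechanisms are strategy-proof. The $\min\{b,c\}$ largest marginal values belong to at most $c$ buyers, each of whom has at most $b$ of them. Hence the efficiency is at least
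\begin{equation}\label{eq:bundle}
\min\{b,c\}/k .
\end{equation}

\section{Mechanisms that may discard items}

We begin by recalling why a restriction on payments is needed. Consider the following version of VCG. Allocate all the items so as to maximize the declared surplus, and charge
\[
p_i=\OPT(P_i^{close})-\sum_{j\ne i}V'_j(f_j).
\]
The utility of $i$ is the surplus, evaluated with her true valuation, minus a term that she cannot affect. Declaring her true type maximizes this utility and makes it nonnegative. The mechanism is thus strategy-proof, individually rational, and non-wasteful, with efficiency $1$. So Theorem 2 of \citet{takanashi2019} does not hold as stated for $k\ge2$. However, this mechanism pays winners. On the path $s\to1\to2$ with $v_1=(3,0)$ and $v_2=(2,0)$, buyer 1 receives one item and two units of money.

The bound $n_k/k$ becomes correct when we add properties that GAPG has.

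\begin{theo}\label{th:blind}
Among strategy-proof, individually rational, position-blind mechanisms that pay only losers, the largest efficiency is exactly $n_k/k$.
\end{theo}
\begin{proof}
See Appendix A.2.
\end{proof}

The seller's only neighbor can obtain a large bundle almost for free by inviting nobody. If she cannot be paid as a winner, she will never accept a smaller bundle. A position-blind mechanism has to treat every buyer in this way. Other mechanisms need not, but one such buyer already causes a constant loss.

\begin{prop}\label{pr:golden}
If a strategy-proof and individually rational mechanism pays only losers, its efficiency $\alpha$ satisfies $\alpha^2+(1-1/k)\alpha\le1$. Thus $\alpha<1$ for $k\ge2$, and $\alpha\le(\sqrt5-1)/2+O(1/k)$.
\end{prop}
\begin{proof}
See Appendix A.2.
\end{proof}

We now define the \emph{ladder mechanism}, which loses no more than a constant factor. For $k=1$, it is the single-bundle mechanism. For $k\ge2$, let
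\[
m=\lceil k/4\rceil,\qquad \rho=1+\frac1m,\qquad \Gamma=\rho^{\,k+1-2m}>1 .
\]
Number the informed buyers $1,\dots,n$ along the APG, and set $\lambda_0=0$.

\paragraph{Orders.}
For $i=1,\dots,n$, buyer $i$ is offered up to $m$ items, and her $l$-th item costs $\lambda_{i-1}\rho^{l-1}$. Thus
\[
\pi_i(q)=m\lambda_{i-1}(\rho^q-1)\qquad(0\le q\le m),
\]
and $\pi_i(q)=\infty$ for $q>m$. Her \emph{order} $q_i$ is the number of indices $l\le m$ with $v'_{i,l}>\lambda_{i-1}\rho^{l-1}$. Since values decrease and prices increase, these indices are $1,\dots,q_i$, and $q_i$ maximizes $V'_i(q)-\pi_i(q)$. Define her gain and the next price level by
\[
g_i=V'_i(q_i)-\pi_i(q_i)\ge0,\qquad \lambda_i=\lambda_{i-1}+\frac{V'_i(q_i)}{m}.
\]

\paragraph{Withdrawals.}
Let $x_i$ be the $m$-th largest of all the marginal values declared by the buyers in $P_i^{far}$, counted with multiplicity. Set
\[
r_i=m\max\left\{0,\ \frac{x_i}{\Gamma}-\rho^m\lambda_{i-1}\right\}.
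\]
The outcome is
\[
(f_i,p_i)=\begin{cases}
(q_i,\ \pi_i(q_i)) & \text{if } g_i\ge r_i \quad(i\text{ stays}),\\
(0,\ -r_i) & \text{if } g_i<r_i \quad(i\text{ withdraws}).
\end{cases}
\]
Prices are not recomputed after a withdrawal, and unsold items are discarded.

\medskip
For example, let $k=5$, so that $m=2$, $\rho=3/2$, and $\Gamma=9/4$. Take three buyers on a path whose nonzero marginal values are $(2,2)$, $(12,1)$, and $(18,18)$. Their item prices are $(0,0)$, $(2,3)$, and $(8,12)$, so they order two, one, and two items. Buyer 1 has $g_1=4<16=r_1$ and withdraws. Buyer 2 has $g_2=10>7=r_2$ and buys one item for $2$. Buyer 3 buys two items for $20$.

The reward uses the later buyers' values and not their orders. This matters because hiding one buyer lowers the prices of others and can increase the total order, whereas it cannot increase $x_i$. As a result, the mechanism never compares the orders with the stock, and its feasibility has to be proved.

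\begin{theo}\label{th:ladder}
The ladder mechanism allocates at most $k$ items. It is APG-priced, strategy-proof, and individually rational, and it pays only losers. Its efficiency is at least $1/6$ for every $k$.
\end{theo}
\begin{proof}
See Appendix A.3.
\end{proof}

By Theorems \ref{th:blind} and \ref{th:ladder}, using the APG in the allocation, and not only in the payments, improves efficiency by a factor of order $\sqrt k$.

\section{Mechanisms that discard few items}

Both GAPG and the ladder mechanism may leave most of the items unsold. Since buyers are never harmed by extra items, one might hope to give the leftovers away. The next theorem shows that no such repair preserves the guarantees above. It answers the question of \citet{takanashi2019} on non-wastefulness for mechanisms that pay only losers.

\begin{theo}\label{th:waste}
Suppose that a strategy-proof mechanism pays only losers, discards at most $w$ items, and has efficiency at least $\alpha>0$.
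\begin{enumerate}
\item If $w=0$, then $\alpha\le1/k$. The single-bundle mechanism attains this bound.
\item If $\alpha k\ge4$, then $w\ge\alpha^2\,2^{-4/\alpha-2}\,k$.
\end{enumerate}
\end{theo}
\begin{proof}
See Appendix A.4.
\end{proof}

Here is the idea for $w=0$. On a path, every buyer turns out to have the option of taking all the items at a price bounded in terms of her predecessors. Suppose that the last buyer takes part of the stock. If her value for that part becomes very high, she still takes exactly that part. All her predecessors must then be paid to withdraw, because otherwise one of them could exercise the option and shut her out. Nobody is left to take the remaining items. So the last buyer gets all or nothing, and the argument moves backward along the path.

For APG-priced mechanisms, we determine the trade-off up to a constant factor: efficiency is proportional to the number of items that may be discarded.

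\begin{theo}\label{th:tradeoff}
Let $1\le w\le k/2$. Every strategy-proof APG-priced mechanism that discards at most $w$ items has efficiency at most $4w/k$. Some such mechanism has efficiency at least $w/(6k)$.
\end{theo}
\begin{proof}
See Appendix A.5.
\end{proof}

Together with the first part of Theorem \ref{th:waste}, this gives the order $(w+1)/k$ for APG-priced mechanisms and all $0\le w\le k/2$.

\section{Concluding Remarks}

We measured the cost of paying only losers in deterministic auctions with decreasing marginal utility. The requirement alone costs a constant factor of efficiency. The factor becomes exactly $k/n_k$ if the allocation must ignore positions, and exactly $k$ if all the items must be allocated.

Two gaps remain. We have not found the best constant, which for large $k$ lies between $1/6$ and about $0.618$. Also, for $w\ge1$ we proved the linear trade-off only for APG-priced mechanisms. For other mechanisms that pay only losers, we have only the weaker bound of Theorem \ref{th:waste}. Finally, our requirement restricts who is paid and not how much. Like GAPG, the ladder mechanism can run a deficit.

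\appendix
\section{Appendix}

Every declared profile is also a possible true profile, so we omit primes when no deviation is considered. A valuation is \emph{positive} if all its marginal values are positive. A profile is positive if all its valuations are.

\subsection{The proof of Lemma \ref{le:priced}}

Prices are nonnegative, so only losers are paid. A truthful buyer obtains her best option, which is worth at least $r_i\ge0$. No deviation changes whether she is informed or what her prices are. Under the stated condition, no deviation increases her reward. Hence every deviation leads to an outcome that is no better than one of the options she has when she is truthful.

\subsection{The proofs of Theorem \ref{th:blind} and Proposition \ref{pr:golden}}

Fix a strategy-proof and individually rational mechanism that pays only losers. We may assume that its efficiency $\alpha$ is positive. Let $a=\lceil\alpha k\rceil$.

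\begin{lemm}\label{le:first}
If $R_s=\{i\}$ and $v_i$ is positive, then $f_i=0$ or $f_i\ge a$.
\end{lemm}
\begin{proof}
Suppose that $i$ invites nobody and declares $(\delta,\dots,\delta)$ with $\delta>0$. She gets at least $a$ items by the definition of $\alpha$. She pays at most $k\delta$, by individual rationality for the declared type. Letting $\delta\to0$, strategy-proofness shows that her truthful utility is at least $V_i(a)$. If $f_i\ge1$, then $p_i\ge0$, so this utility is at most $V_i(f_i)$. Since $V_i$ is strictly increasing, $f_i\ge a$.
\end{proof}

For Theorem \ref{th:blind}, assume that the mechanism is position-blind. Take $k$ informed buyers, each with valuation $(1,\epsilon,\dots,\epsilon)$, where $0<\epsilon<1$. For each $i$, the allocation is the same as in the network where $R_s=\{i\}$ and $i$ invites all the others. By Lemma \ref{le:first}, every winner gets at least $a$ items, so there are at most $\lfloor k/a\rfloor$ winners. The surplus is at most $\lfloor k/a\rfloor+k\epsilon$, while $\OPT=k$. Letting $\epsilon\to0$ gives
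\[
\alpha k\le\min\{a,\lfloor k/a\rfloor\}\le n_k ,
\]
because the minimum is an integer whose square is at most $k$. GAPG has all the required properties and attains this bound by \eqref{eq:bundle}.

For Proposition \ref{pr:golden}, take the path $s\to1\to2$ with $v_1=(a,\epsilon,\dots,\epsilon)$ and $v_2=(1,\dots,1)$. Then $\OPT=a+k-1$. If $f_1=0$, the surplus is at most $k$. Otherwise $f_1\ge a$ by Lemma \ref{le:first}, and the surplus is at most $(a+k\epsilon)+(k-a)$. Letting $\epsilon\to0$ gives $\alpha(a+k-1)\le k$. The proposition follows from $a\ge\alpha k$.

\subsection{The proof of Theorem \ref{th:ladder}}

The case $k=1$ was treated in Section 2, so let $k\ge2$. The definitions of $\pi_i$ and $g_i$ give
\begin{equation}\label{eq:level}
\lambda_i=\rho^{q_i}\lambda_{i-1}+\frac{g_i}{m}.
\end{equation}

First, we check the incentives. The prices of $i$ depend only on the buyers in $P_i^{close}$, and $r_i$ does not depend on $v'_i$. Her declared utility is $\max\{g_i,r_i\}$, which is the value of her best option. If she stays with $q_i=0$, then $g_i=r_i=0$, so her outcome is the same as taking the reward. Thus the mechanism is APG-priced. When $R'_i$ shrinks, $P_i^{far}$ can only shrink, so $x_i$ and $r_i$ do not increase. By Lemma \ref{le:priced}, the mechanism is strategy-proof and individually rational, and it pays only losers.

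Second, we prove feasibility. Let $i$ be the first buyer who stays. She exists because $r_n=0$. Let $Q=\sum_{j>i}q_j$. It suffices to show that $q_i+Q\le k$. Suppose instead that $q_i+Q\ge k+1$. Then $Q\ge k+1-m\ge m$.

List the $Q$ items ordered by the buyers after $i$, buyer by buyer, and by increasing index for each buyer. By \eqref{eq:level}, $\lambda_j\ge\rho^{q_j}\lambda_{j-1}$ for every $j$, so the $t$-th item in the list costs at least $\lambda_i\rho^{t-1}$. The marginal value of an ordered item is strictly above its price. Hence the last $m$ items in the list all have marginal values above $\lambda_i\rho^{Q-m}$. Using \eqref{eq:level} and $q_i\le m$, we obtain
\[
x_i>\lambda_i\rho^{Q-m}\ge\lambda_i\rho^{k+1-q_i-m}
=\Gamma\rho^{m-q_i}\lambda_i
\ge\Gamma\left(\rho^m\lambda_{i-1}+\frac{g_i}{m}\right).
\]
This says that $r_i>g_i$, which contradicts the choice of $i$.

Third, we bound the optimum. The marginal values of all the ordered items, including withdrawn ones, sum to $m\lambda_n$. We claim that every other marginal value is at most $\lambda_n$. Let $l>q_j$. If $q_j<m$, then
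\[
v_{j,l}\le v_{j,q_j+1}\le\rho^{q_j}\lambda_{j-1}\le\lambda_j .
\]
If $q_j=m$, then $v_{j,l}\le V_j(m)/m\le\lambda_j$. Since $\lambda_j\le\lambda_n$, the claim holds.

If the $k$ largest marginal values include an ordered item, they sum to at most $m\lambda_n+(k-1)\lambda_n$. Otherwise they sum to at most $k\lambda_n$. In both cases,
\begin{equation}\label{eq:opt}
\OPT\le(m+k-1)\lambda_n .
\end{equation}
Moreover, if $m$ marginal values exceeded $\lambda_n$, they would all be ordered, and their sum would exceed $m\lambda_n$. Therefore
\begin{equation}\label{eq:x}
x_i\le\lambda_n\quad\text{for every } i .
\end{equation}

Fourth, we bound the surplus. If nobody withdraws, it equals $m\lambda_n$. Otherwise, let $i$ be the last buyer who withdraws. By \eqref{eq:x}, $r_i>g_i\ge0$, and \eqref{eq:level},
\[
\frac{\lambda_n}{\Gamma}\ge\frac{x_i}{\Gamma}>\rho^m\lambda_{i-1}+\frac{g_i}{m}\ge\lambda_i .
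\]
All the buyers after $i$ stay, so the surplus is at least $m(\lambda_n-\lambda_i)\ge m(1-1/\Gamma)\lambda_n$. By \eqref{eq:opt}, the efficiency is at least
\begin{equation}\label{eq:ratio}
\frac{m(1-1/\Gamma)}{m+k-1}.
\end{equation}

Finally, we show that \eqref{eq:ratio} is at least $1/6$. For $k=2,3,4$, it equals $1/4$, $1/4$, and $7/32$. For $k\ge5$, write $k=4m-d$ with $m\ge2$ and $d\in\{0,1,2,3\}$. Then $\Gamma=\rho^{2m+1-d}$. The inequality $\ln(1+1/m)\ge2/(2m+1)$ gives $\rho^{2m+1}\ge e^2$. Since $\rho\le3/2$ and $d\le3$,
\[
m\rho^d=m+\sum_{l=0}^{d-1}\rho^l\le m+1.6\,d .
\]
As $6/e^2<0.82$, we get $6m/\Gamma\le0.82\,(m+1.6\,d)\le m+d+1$. Hence
\[
6m(1-1/\Gamma)\ge5m-d-1=m+k-1,
\]
as required.

\subsection{The proof of Theorem \ref{th:waste}}

If $\alpha k\le w$, then $w>0$, so the first part does not apply, and the second follows from $\alpha\le1$. We therefore assume $\alpha k>w$. Let $L_t$ be the path $s\to1\to\cdots\to t$.

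For a valuation $v_j$, an integer $1\le q\le k$, and $H>0$, define
\[
v_j^{q,H}=\bigl(v_{j,1}+H,\dots,v_{j,q}+H,\ v_{j,q+1}/2,\dots,v_{j,k}/2\bigr).
\]
This is again a valuation with decreasing marginal values. If $v_j$ is positive, then so is $v_j^{q,H}$, and
\begin{equation}\label{eq:peak}
D(z)=V_j^{q,H}(z)-V_j(z)\ \text{ has its unique maximum at } z=q .
\end{equation}
The first lemma is the standard weak monotonicity argument.

\begin{lemm}\label{le:same}
In a strategy-proof mechanism, if $j$ gets $q\ge1$ items with a positive valuation $v_j$, she also gets exactly $q$ items with $v_j^{q,H}$, everything else being fixed.
\end{lemm}
\begin{proof}
Suppose that she gets $z$ items with $v_j^{q,H}$. Adding the two incentive constraints between these valuations gives $D(z)\ge D(q)$. By \eqref{eq:peak}, $z=q$.
\end{proof}

\begin{lemm}\label{le:clear}
Suppose that a strategy-proof mechanism pays only losers, discards at most $w$ items, and has efficiency at least $\alpha>w/k$. Fix a profile on $L_t$, a buyer $j$, and an integer $q$ with $w/\alpha<q\le k$. If $v_j$ is replaced by $v_j^{q,H}$, then for all sufficiently large $H$, no buyer before $j$ gets an item.
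\end{lemm}
\begin{proof}
We use induction on $j$, for all $t\ge j$, all profiles, and all $q$ at once. There is nothing to prove for $j=1$.

Let $i<j$. Apply the induction hypothesis to the last buyer of $L_i$, with the quantity $k>w/\alpha$. It shows that $i$ has a declaration, with no invitation, under which her predecessors get nothing. Under this declaration she gets some number $Q\ge k-w\ge1$ of items and pays some $\pi\ge0$. Buyer $j$ is then uninformed, so $Q$ and $\pi$ do not depend on $H$. Let $M=\pi+V_i(k)+1$.

Now suppose that $i$ gets an item on $L_t$ when $j$ has the valuation $v_j^{q,H}$. Since winners are not paid, the utility of $i$ is at most $V_i(k)$. Change the valuation of $i$ to $(M,\dots,M)$. She could use the declaration above, so her truthful utility in the new profile is at least $MQ-\pi$, and
\[
MQ-\pi>V_i(k),\qquad MQ-\pi>M(Q-1).
\]
By the first inequality, she gets at least one item in the new profile. Otherwise she would receive more than $V_i(k)$ in money, and her original type would gain by declaring $(M,\dots,M)$. Her payment is therefore nonnegative, and by the second inequality she gets at least $Q$ items.

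It follows that $j$ gets at most $w$ items in the new profile. The surplus there is at most $wH+C$, where $C$ does not depend on $H$, while $\OPT\ge qH$. Thus $(\alpha q-w)H\le C$. Since $\alpha q>w$, this fails for large $H$. There are finitely many $i<j$, so the lemma follows.
\end{proof}

Let $h=w/\alpha\ge w$, and fix $t\ge1$. We claim that, at every positive profile on $L_t$ and for every $d=0,\dots,t-1$,
\begin{equation}\label{eq:gap}
f_{t-d}\le2^dh\quad\text{or}\quad f_{t-d}\ge k-2^dh .
\end{equation}
We use induction on $d$. Suppose that buyer $j=t-d$ gets $q>2^dh$ items. Replace $v_j$ by $v_j^{q,H}$ with $H$ large. The profile remains positive. By Lemmas \ref{le:same} and \ref{le:clear}, buyer $j$ still gets $q$ items and her predecessors get none. For $d'<d$, buyer $t-d'$ cannot get $k-2^{d'}h$ or more items, because $q>2^{d'}h$. By the induction hypothesis, she gets at most $2^{d'}h$. So the successors of $j$ get at most $(2^d-1)h$ items in total. At least $k-w$ items are allocated, and hence
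\[
q\ge k-w-(2^d-1)h\ge k-2^dh .
\]
This proves \eqref{eq:gap}.

Consequently, at every positive profile on $L_t$, there is a buyer such that the others get at most $2^th$ items in total. Indeed, if some buyer satisfies the second alternative of \eqref{eq:gap}, we choose her. If none does, all the buyers together get at most $(2^t-1)h$ items.

Give each buyer on $L_t$ the valuation
\begin{equation}\label{eq:test}
v_{i,l}=1\ \text{ for } l\le\lceil k/t\rceil,\qquad v_{i,l}=\epsilon\ \text{ otherwise},
\end{equation}
where $0<\epsilon<1$. Then $\OPT=k$, and the surplus is at most $\lceil k/t\rceil+k\epsilon+2^th$. Letting $\epsilon\to0$, we obtain
\[
\alpha k\le\lceil k/t\rceil+\frac{2^tw}{\alpha}\qquad\text{for every } t\ge1 .
\]

If $w=0$, the choice $t=k$ gives $\alpha\le1/k$. The single-bundle mechanism is non-wasteful and attains this bound by \eqref{eq:bundle}. If $\alpha k\ge4$, choose $t=\lceil4/\alpha\rceil$. Then $\lceil k/t\rceil\le\alpha k/4+1\le\alpha k/2$, so
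\[
w\ge\alpha^2\,2^{-t-1}k\ge\alpha^2\,2^{-4/\alpha-2}k .
\]

\subsection{The proof of Theorem \ref{th:tradeoff}}

We first construct the mechanism. The first buyer in the APG is determined by $R_s$ alone. Call her buyer 1, and give her $k-w$ items for free, with no other offer and zero reward. Run the ladder mechanism with $w$ items on the remaining informed buyers, in their APG order and using their first $w$ marginal values. This mechanism discards at most $w$ items and is APG-priced. No reward increases when its recipient invites fewer neighbors, so it is strategy-proof by Lemma \ref{le:priced}.

Let $S$ be the set of informed buyers other than buyer 1. Their $w$ largest marginal values sum to at least $(w/k)\OPT(S)$. Also, $V_1(k-w)\ge V_1(k)/2$ because $w\le k/2$. By Theorem \ref{th:ladder}, the surplus is at least
\[
\frac{V_1(k)}{2}+\frac{w}{6k}\OPT(S)\ge\frac{w}{6k}\OPT .
\]

For the upper bound, suppose that a strategy-proof APG-priced mechanism discards at most $w$ items and has efficiency $\alpha>4w/k$. Let $t=\lceil k/(2w)\rceil$. Then
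\begin{equation}\label{eq:sizes}
w\le\frac{w}{\alpha}<\frac k4,\qquad (t-1)w<\frac k2,\qquad \frac{3k}{4}<k-w .
\end{equation}
We claim that each buyer $j\le t$ gets at most $w$ or at least $k-w$ items, at every positive profile on every path $L_{t'}$ with $t'\ge j$. We use induction on $j$.

Suppose that $j$ gets $q>w$ items. Then $q$ maximizes $V_j(z)-\pi_j(z)$ over $z\ge1$. Cut the path after $j$ and replace $v_j$ by $v_j^{q,H}$. Her prices do not change. By \eqref{eq:peak}, $q$ is now her unique best positive quantity. Her reward on $L_j$ does not depend on $H$, so for large $H$ she gets exactly $q$ items.

If $q\le w/\alpha$, consider her predecessors in this new positive profile. None of them gets $k-w$ or more items, because $q>w$. By the induction hypothesis, each gets at most $w$. By \eqref{eq:sizes}, the number of allocated items is at most
\[
(t-1)w+q<\frac{3k}{4}<k-w,
\]
which is impossible. Hence $q>w/\alpha$. By Lemma \ref{le:clear}, her predecessors get nothing for large $H$. She has no successor on $L_j$, so $q\ge k-w$. This proves the claim.

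Now take the profile \eqref{eq:test} on $L_t$. Since $tw<3k/4<k-w$, some buyer gets more than $w$ items. By the claim she gets at least $k-w$, so the others get at most $w$ in total. Letting $\epsilon\to0$ gives
\[
\alpha k\le\lceil k/t\rceil+w\le3w,
\]
which contradicts $\alpha k>4w$.

\end{document}
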